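\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\conv}{\operatorname{conv}}

\title{Only Ellipsoids Can Be Parallelized:\\
The Parallel Complexity of Nonnegative Matrix Factorization Under Noisy Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ellipsoidal rounding finds the basis vectors of a noisy separable matrix by a
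singular value decomposition (SVD) followed by a minimum-volume ellipsoid
computation. Mizutani asked for a parallelizable replacement, and whether
another type of convex set could provide it. We answer both questions.
First, we give a deterministic NC algorithm that uses no SVD. Up to a
constant factor, it tolerates all the noise that ellipsoidal rounding was shown
to tolerate, and it also allows duplicates of the basis vectors.
Second, we show that this tolerance is the limit of parallel computation.
For a basis matrix of rank $r$ and smallest singular value $\sigma$, relaxing
the bound on the spectral norm of the noise from $\sigma/4$ to
$r^{\gamma}\sigma$, for any $\gamma>0$, rules out polylogarithmic depth unless
$\mathrm{PSPACE}=\mathrm{EXP}$. This holds on instances that are easy
sequentially. Third, we show that the possibility of parallel computation
characterizes ellipsoids. For \emph{every} sequence of symmetric convex bodies
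that are polynomially far from ellipsoids, the gauges of their linear images
cannot be approximated in polylogarithmic depth, even within an almost
polynomial factor, unless all of P has circuits of polylogarithmic depth.
\end{abstract}

\section{Introduction}

This paper studies how far nonnegative matrix factorization (NMF) under noisy
separability can be parallelized. A $d$-by-$m$ matrix $M$ is \emph{noisy
separable} if
\begin{equation}\label{eq:model}
 M=FW+N,\qquad F\in\R_+^{d\times r},\qquad W=(I,K)\Pi\in\R_+^{r\times m},
\end{equation}
where $\Pi$ is a permutation matrix and $N$ is noise. The columns of $M$ are
the \emph{data points} and those of $F$ the \emph{basis vectors}. Each basis
vector appears, up to noise, among the data points. Arora et al.\ \cite{AGKM}
showed that this makes NMF tractable, and the model is standard in topic
modeling and hyperspectral unmixing.

\begin{prob}\label{prob:nmf}
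Given $M$ and $r$, select $r$ data points that approximate the basis vectors.
\end{prob}

Mizutani's ellipsoidal rounding (ER) \cite{Miz14} reduces the dimension to $r$
by an SVD, computes the minimum-volume enclosing ellipsoid (MVEE) of the
reduced points and their negatives, and returns the points on its boundary.
His paper closes with two questions. Can these two computations be replaced by
one that can be parallelized? Can this be done by enclosing the data in a
convex set that is not an ellipsoid?

To make the second question precise, take an origin-symmetric convex body
$\BC\subset\R^m$ with norm $\|\cdot\|_{\BC}$, and let $P$ be the matrix of
suitably weighted data points. The image $P\BC$ is a convex set adapted to the
data, and it need not be full-dimensional. The Euclidean ball gives
ellipsoids, the MVEE among them. The $\ell_1$ ball gives the symmetric convex
hull, and the cube gives zonotopes. To tell whether a point $b$ is near the
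boundary of $P\BC$, one evaluates the gauge of $P\BC$ at $b$.

\begin{prob}\label{prob:gauge}
Fix symmetric convex bodies $\BC_m\subset\R^m$, $m=1,2,\ldots$. Given a
rational matrix $P$ with $m$ columns and a rational vector $b$ in its range,
approximate $\min\{\|x\|_{\BC_m}:Px=b\}$.
\end{prob}

We prove three theorems.

Theorem \ref{th:alg} answers the first question positively. Problem
\ref{prob:nmf} is solved by $O(\log r\log m)$ successive matrix inversions,
with no SVD and no semidefinite program. This number depends neither on the
condition number of $F$ nor on how close the other data points come to the
basis vectors.

Theorem \ref{th:bodies} answers the second question negatively, for all
symmetric convex bodies at once. If $\BC_m$ is within a factor $\Delta$ of an
ellipsoid, least squares solves Problem \ref{prob:gauge} in parallel within a
factor $O(\Delta)$. If $\BC_m$ is at distance $m^{\Omega(1)}$ from every
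ellipsoid, then no parallel algorithm achieves a factor
$2^{(\log m)^{1-\gamma}}$ for any $\gamma>0$, unless every problem in P has
circuits of polylogarithmic depth. No further structure of $\BC_m$ is assumed.

Theorem \ref{th:limit} concerns all parallel algorithms for Problem
\ref{prob:nmf}, whether or not they use convex sets. Unless
$\mathrm{PSPACE}=\mathrm{EXP}$, the bound on the spectral norm of the noise in
Theorem \ref{th:alg} cannot be relaxed by any power of $r$, although a
sequential algorithm solves the hard instances in polynomial time.

Section \ref{sec:outline} outlines the results and compares them with earlier
work. Section \ref{sec:review} reviews the known facts that we use. Sections
\ref{sec:alg}, \ref{sec:bodies} and \ref{sec:limit} prove the three theorems,
and Section \ref{sec:end} gives concluding remarks.

\subsection{Notation and Symbols}

We write $[m]=\{1,\ldots,m\}$ and take logarithms to base two. The columns of
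$M,F,W,N$ are $m_i,f_j,w_i,n_i$, and $w_{ji}$ is the $j$th entry of $w_i$.
The submatrix of $M$ with column indices in $\IC$ is $M(\IC)$. For a matrix,
$\|\cdot\|_1$ and $\|\cdot\|_2$ are operator norms, $\|\cdot\|_F$ is the
Frobenius norm, and $A^+$ is the pseudoinverse. For a positive definite $L$,
we put $\|x\|_L=(x^\top Lx)^{1/2}$. The conjugate exponent of $p$ is $p^*$.
An expectation over a finite set is with respect to the uniform distribution.

\section{Outline of Results and Comparison with Existing Work}
\label{sec:outline}

\subsection{Preliminaries}

We use the structural assumption of \cite{Miz14}.

\begin{assump}\label{as:sep}
In (\ref{eq:model}), every column of $W$ sums to one and $F$ has full column
rank.
\end{assump}

Let $\sigma$ be the smallest singular value of $F$, and let $\mu\le1$ be the
largest 2-norm of a column of $K$ (zero if $K$ is empty). The \emph{anchor}
$j^\star\in[m]$ is the position in $W$ of the $j$th column of $I$. Then
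\begin{equation}\label{eq:gap}
 1-w_{ji}\ge1-\mu\qquad\text{for all }i\ne j^\star .
\end{equation}
Let $N^{(1)}$ consist of the $r$ columns of $N$ at the anchors, and put
$\bar n=\max_i\|n_i\|_2$. Like the algorithm of \cite{AGKM}, ours receives
bounds on the conditioning and on the noise.

\begin{assump}\label{as:noise}
We are given positive rationals $s\le\sigma$ and $\epsilon\ge\bar n$ such that
\[
 \text{\rm(a)}\quad\|N^{(1)}\|_2\le s/4,\qquad\qquad
 \text{\rm(b)}\quad\epsilon\le10^{-7}s\,\max\{r^{-1/2},\,1-\mu\}.
\]
\end{assump}

If $\epsilon\le10^{-7}s/\sqrt r$, then (a) holds automatically and no
condition on $\mu$ is needed. We have not optimized the constants.

\subsection{Outline of the Algorithm and the Lower Bounds}

A constant-accuracy approximation of the MVEE takes only $O(\log m)$ matrix
inversions. We add a ridge term, which hides the directions that contain only
noise and so replaces the SVD. Such a rough ellipsoid may leave some basis
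vectors deep in its interior. We show that at least half of them still stick
out, and that a simple test recognizes them without false positives. We
project these out and repeat. The main point is to keep the errors from
compounding over the rounds.

The lower bounds start from an encoding of a Boolean circuit by a system
$Ax=b$. If the circuit outputs 1, the system has a solution concentrated on a
small fraction of the columns. If it outputs 0, there is a dual vector whose
inner products with all columns are tiny. The 2-norm does not separate these
cases, but every $p$-norm with $p<2$ does. Theorems of Kwapie\'n and Pisier
then let us find a large copy of such an $\ell_p$ space in any norm that is far
from Euclidean, or in its dual. For Problem \ref{prob:nmf}, we lift the
columns of $A$ to linearly independent vectors and treat the tiny inner
products as noise.

\subsection{Related Work}

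The successive projection algorithm (SPA) \cite{GV14} and XRAY \cite{KSK}
select basis vectors in $r$ successive steps. The methods of
\cite{AGKM,BRRT} solve linear programs. Parallel implementations
\cite{BRRT,KSK,BLRG} distribute the work within the steps, but do not give
polylogarithmic depth. Maximizing random linear functions \cite{DS} takes one
round, but the number of functions needed depends on the solid angles at the
vertices, which can be exponentially small.

Our ellipsoid computation is a regularized form of the classical
multiplicative algorithm for D-optimal design. Its analysis by averaging is
due to Cohen, Cousins, Lee and Yang \cite{CCLY}.

Linear programming is P-complete, even to approximate; see \cite{GHR}. The
closest published lower bound that we know is that of Kalai, Raz and Regev
\cite{KRReg}. They show that approximate linear programming over a fixed
polyhedron is P-hard under polylogarithmic-space reductions. Those programs
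use one-sided inequalities, and the result says nothing about a prescribed
symmetric body. For $\ell_p$ regression with $p>2$, Jambulapati, Liu and
Sidford \cite{JLS} use $\widetilde O(d^{(p-2)/(3p-2)})$ linear system solves.
The lower bounds for parallel convex optimization in \cite{DG} concern
functions hidden behind an oracle, whereas our matrices are given explicitly.

Our circuit encoding borrows two ideas. Following a short fingerprint of the
correct computation, so that errors add rather than double, comes from the
no-signaling proofs of Kalai, Raz and Rothblum \cite{KRRot}. The fingerprint
and its hybrid argument imitate the pseudorandom functions of \cite{GGM,NR}
and their puncturing \cite{BW}.

\subsection{Comparison with Existing Algorithms}

ER returns the anchors if $\|N\|_2<\sigma(1-\mu)/4$
\cite[Theorem 2]{Miz14}. Up to the constant, this condition implies Assumption
\ref{as:noise}, and our algorithm also returns the anchors. It needs the
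factor $1-\mu$ only for individual columns of $N$, and the spectral norm only
for $N^{(1)}$.

Let $\kappa$ be the condition number of $F$. With no condition on $\mu$, SPA
has error $O(\kappa^2\bar n)$ if $\bar n=O(\sigma/(\kappa^2\sqrt r))$
\cite{GV14}. Preconditioning by the MVEE gives error $O(\kappa\bar n)$ if
$d=r$ and $\bar n=O(\sigma/r^{3/2})$ \cite{GV15}; see \cite{Miz16} for $d>r$,
and \cite{BG} for the tightness of these error bounds. When $s$ and $\epsilon$
are of the order of $\sigma$ and $\bar n$, our algorithm has error
$O(\kappa\bar n)$ for every $d$ if $\bar n=O(\sigma/\sqrt r)$. Its essential
advantage is its polylogarithmic depth. On the other hand, ER and SPA do not
need $s$ and $\epsilon$ as input.

\section{Review of Parallel Computation and Normed Spaces}\label{sec:review}

Circuits are Boolean with bounded fan-in. \emph{Polylogarithmic depth} refers
to the input length and places no further restriction on the size. A family is
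\emph{uniform} if it can be generated in polylogarithmic space. NC requires in
addition polynomial size and generation in logarithmic space.

\begin{fact}[\cite{BCP,BGH}]\label{f:la}
For rational matrices, the inverse, the rank, a solution of a linear system and
a basis of the null space can be computed in NC, in depth $O(\log^2\ell)$ for
input length $\ell$.
\end{fact}

\begin{fact}[\cite{Bor,GHR}]\label{f:space}
Uniform polylogarithmic depth equals polylogarithmic space. Evaluating a
circuit of NAND gates is P-complete under logarithmic-space reductions. Hence,
by padding, a uniform polylogarithmic-depth algorithm for this problem implies
$\mathrm{PSPACE}=\mathrm{EXP}$.
\end{fact}

For a symmetric convex body $\BC$, let $\Delta(\BC)$ be the least $\Delta$
such that $\mathcal E\subseteq\BC\subseteq\Delta\mathcal E$ for some
origin-centered ellipsoid $\mathcal E$. John's theorem gives
$\Delta(\BC)\le\sqrt m$ in $\R^m$. Let $g_i$ be independent standard Gaussian
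variables, and $\zeta_i$ independent standard symmetric $p$-stable variables
with $1<p<2$. For a normed space $X$, let $T(X)$ and $ST_p(X)$ be the least
constants such that
\[
 \Ex\Big\|\sum g_ix_i\Big\|^2\le T(X)^2\sum\|x_i\|^2,\qquad
 \Ex\Big\|\sum\zeta_ix_i\Big\|\le ST_p(X)\Big(\sum\|x_i\|^p\Big)^{1/p}
\]
for all finite sequences in $X$.

\begin{fact}[Kwapie\'n \cite{Kwa}; see \cite{TJ}]\label{f:kwa}
If $X$ has unit ball $\BC$ and dual $X^*$, then $\Delta(\BC)\le T(X)T(X^*)$.
\end{fact}

The usual statement has the Gaussian cotype 2 constant of $X$ as its second
factor. That constant is at most $T(X^*)$.

\begin{fact}[Pisier \cite{Pis}]\label{f:pis}
For each $1<p<2$ there is $\delta_p>0$ with the following property. For every
normed space $X$ and integer $k<\delta_p\,ST_p(X)^{p^*}$, there is a linear map
$E:\R^k\to X$ with $\|x\|_p\le\|Ex\|\le2\|x\|_p$ for all $x$.
\end{fact}

We also use two standard facts from probability; see \cite{LT,ST}. A centered
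Gaussian vector $G$ satisfies $\Ex\|G\|\ge c(\Ex\|G\|^2)^{1/2}$ in every norm,
for an absolute $c>0$. The variable $\zeta_i$ has the law of $\varrho_ig_i$,
where $\varrho_i>0$ is independent of $g_i$ and has finite mean.

\section{Description and Analysis of the Algorithm}\label{sec:alg}

Throughout this section, Assumptions \ref{as:sep} and \ref{as:noise} hold. Put
\[
 \tau=10^{-4},\quad \lambda=\Big(\frac{s}{200}\Big)^2,\quad
 \eta=\frac{600\epsilon}{s},\quad \rho=\frac1{100\sqrt r},\quad
 S=\frac2\tau\lceil\log(2m)\rceil .
\]

\begin{algo}[Parallel Ellipsoidal Rounding]\label{alg}
The input is $M,r,s,\epsilon$. Start with $\IC=\emptyset$.
\begin{enumerate}
\item Let $p_i$ be the projection of $m_i$ onto the orthogonal complement of
the columns of $M(\IC)$. Write $\Omega(u)=\lambda I+\sum_iu_ip_ip_i^\top$.
\item Set $u^0_i=1/m$. For $l=0,\ldots,S-1$, let $u_i^{l+1}$ be the smallest
positive multiple of $\tau/m$ that is at least
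$u_i^l\,p_i^\top\Omega(u^l)^{-1}p_i$. Put $u=\frac1S\sum_{l<S}u^l$ and
$L=\Omega(u)^{-1}$.
\item For every $a\in[m]$, form the cap
\[
 \CC_a=\Big\{i:\ |p_a^\top Lp_i|\ge\max_{i'}|p_a^\top Lp_{i'}|-3\eta\Big\}.
\]
\emph{Accept} $a$ if $\|p_i-p_a\|_L\le\rho$ for all $i\in\CC_a$.
\item Add to $\IC$ every accepted $a$ for which no accepted $a'<a$ has
$\|p_a-p_{a'}\|_L\le2\rho$. If $|\IC|<r$, go to Step 1.
\item For each row of $M(\IC)^+M$, output the position of a largest entry.
\end{enumerate}
\end{algo}

We call Steps 1--4 a \emph{round}. Assumption \ref{as:noise}(b) gives
$\eta\le\tau$, and at least one of the following cases holds.
\begin{itemize}
\item Case I: $\epsilon\le10^{-7}s/\sqrt r$. Then $19\eta\le\rho$.
\item Case II: $\epsilon\le10^{-7}s(1-\mu)$. Then $9\eta<1-\mu$.
\end{itemize}

\subsection{Analysis of One Round}

We will maintain the following invariant: for some $J\subseteq[r]$,
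\begin{equation}\label{eq:inv}
 \IC=\{i_j:j\in J\},\qquad \sum_{j\in J}\beta_j^2\le\frac1{400},
 \qquad\text{where }\beta_j=1-w_{j,i_j}.
\end{equation}
Let $H$ be the $r$-by-$r$ matrix whose $j$th column is $w_{i_j}$ for $j\in J$
and the unit vector $e_j$ otherwise. Let $E$ have $j$th column $n_{i_j}$ for
$j\in J$ and zero otherwise. The columns of $\widetilde F=FH+E$ are then
$m_{i_j}$ for $j\in J$ and $f_j$ for $j\notin J$.

\begin{lemm}\label{l:basis}
Under (\ref{eq:inv}), the smallest singular value of $\widetilde F$ is at least
$s/2$. Moreover, for all $i$,
\[
 \|m_i-\widetilde FH^{-1}w_i\|_2\le3\bar n,\qquad
 \|H^{-1}w_i-w_i\|_1\le\frac19\sum_{j\in J}w_{ji}.
\]
\end{lemm}

\begin{proof}
For $j\in J$, the $j$th column of $H-I$ has 1-norm $2\beta_j\le1/10$ and
2-norm at most $\sqrt2\beta_j$. The other columns vanish. Hence
$\|H-I\|_2\le0.08$ and $\|H^{-1}\|_1\le10/9$.

The columns of $E$ with $i_j=j^\star$ form a submatrix of $N^{(1)}$. The
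remaining columns have Frobenius norm at most $10^{-7}s$. In Case I this is
clear. In Case II, (\ref{eq:gap}) bounds the norm of each of them by
$10^{-7}s\beta_j$. So the smallest singular value of $\widetilde F$ is at least
$0.92s-s/4-10^{-7}s\ge s/2$.

The two displayed bounds follow from
$m_i-\widetilde FH^{-1}w_i=n_i-EH^{-1}w_i$ and
$H^{-1}w_i-w_i=-H^{-1}(H-I)w_i$.
\end{proof}

Consider a round that starts with (\ref{eq:inv}). Put $J'=[r]\setminus J$ and
$r'=|J'|\ge1$. Let $G$ have as columns the projections $g_j$ of $f_j$,
$j\in J'$, under the map of Step 1. Since $\|Gz\|_2$ is the minimum of
$\|\widetilde Fx\|_2$ over the vectors $x$ that agree with $z$ on $J'$, the
matrix $G$ has full column rank and $\|G^+\|_2\le2/s$. Let $c_i$ be the
restriction of $H^{-1}w_i$ to $J'$. Lemma \ref{l:basis} gives
\begin{equation}\label{eq:red}
 p_i=Gc_i+\nu_i,\qquad\|\nu_i\|_2\le3\epsilon,\qquad\|c_i\|_1\le1 .
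\end{equation}
For $j\in J'$ it also gives $|c_{ji}-w_{ji}|\le(1-w_{ji})/9$, and
\begin{equation}\label{eq:coef}
 c_{j^\star}=e_j,\qquad c_{ji}\ge-\tfrac19,\qquad
 1-c_{ji}\ge\tfrac89(1-w_{ji}).
\end{equation}
Since $L\preceq I/\lambda$, we have $\|\nu_i\|_L\le\eta$. Also
$\|G^+\nu_i\|_2\le\eta/100$.

\begin{lemm}\label{l:ell}
Step 2 gives $\|p_i\|_L^2\le1+\tau$ for all $i$, and
$\sum_iu_i\le(1+2\tau)r'$.
\end{lemm}

\begin{proof}
We have $u_i^l\,p_i^\top\Omega(u^l)^{-1}p_i\le1$, so $u_i^{l+1}\le1$. For
$p_i\ne0$, the function
\[
 u\mapsto\frac1{p_i^\top\Omega(u)^{-1}p_i}
 =\min\{y^\top\Omega(u)y:\ p_i^\top y=1\}
\]
is concave. Together with the inequality of arithmetic and geometric means,
this yields
\[
 \frac1{\|p_i\|_L^2}\ge\frac1S\sum_{l<S}\frac{u_i^l}{u_i^{l+1}}
 \ge\Big(\frac{u_i^0}{u_i^S}\Big)^{1/S}\ge m^{-1/S}\ge\frac1{1+\tau}.
\]

Put $U_l=\sum_iu_i^l$, and let $\theta_1\ge\cdots\ge\theta_d$ be the
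eigenvalues of $\sum_iu_i^lp_ip_i^\top$. The sum $\sum_{h>r'}\theta_h$ is at
most the trace of this matrix on the orthogonal complement of the range of $G$.
By (\ref{eq:red}), that trace is at most $9\epsilon^2U_l$. Therefore
\[
 U_{l+1}\le\tau+\sum_h\frac{\theta_h}{\theta_h+\lambda}\le\tau+r'+\eta^2U_l .
\]
As $U_0=1$ and $\eta\le\tau$, induction gives $U_l\le(1+2\tau)r'$.
\end{proof}

Let $x_j$ and $y_j$, $j\in J'$, be the columns of $L^{1/2}G$ and
$L^{-1/2}(G^+)^\top$. They satisfy $y_j^\top x_l=\delta_{jl}$, the Kronecker
delta. Lemma \ref{l:ell} gives
\begin{equation}\label{eq:xy}
\begin{aligned}
 \|x_j\|_2^2&=\|p_{j^\star}-\nu_{j^\star}\|_L^2\le1+4\tau,\\
 \sum_j\|y_j\|_2^2&=\lambda\|G^+\|_F^2+\sum_iu_i\|c_i+G^+\nu_i\|_2^2
 \le(1+4\tau)r'.
\end{aligned}
\end{equation}
In particular, $\|y_j\|_2\ge1/\|x_j\|_2\ge0.99$.

\begin{lemm}\label{l:many}
Step 3 accepts $j^\star$ for at least half of the indices $j\in J'$.
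\end{lemm}

\begin{proof}
By (\ref{eq:xy}), $\sum_j\|x_j-y_j\|_2^2\le8\tau r'$. So at least half of the
indices $j$ have $\|x_j-y_j\|_2\le\sqrt{16\tau}=0.04$. Fix one of them and put
$Q=G^\top LG$. For every $l\in J'$,
\[
 |Q_{jl}-\delta_{jl}|=|(x_j-y_j)^\top x_l|\le0.05 .
\]
Since $\|c_i\|_1\le1$, it follows that $|(Qc_i)_j|\le Q_{jj}-0.9(1-|c_{ji}|)$.
Moreover,
\[
 |p_{j^\star}^\top Lp_i-(Qc_i)_j|
 =|g_j^\top L\nu_i+\nu_{j^\star}^\top Lp_i|\le2.1\eta .
\]
Let $i\in\CC_{j^\star}$. Comparing $i$ with $j^\star$ in the definition of the
cap gives $0.9(1-|c_{ji}|)\le7.2\eta$. As $c_{ji}\ge-1/9$, we conclude that
$c_{ji}\ge1-8\eta$.

In Case I, we use $\|c_i-e_j\|_1\le16\eta$ to obtain
$\|p_i-p_{j^\star}\|_L\le19\eta\le\rho$. In Case II, (\ref{eq:coef}) gives
$1-w_{ji}\le9\eta<1-\mu$, so $i=j^\star$ by (\ref{eq:gap}). In both cases
$j^\star$ is accepted.
\end{proof}

\begin{lemm}\label{l:sound}
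For each accepted $a$ there is a unique $j\in J'$ with
$\|p_a-p_{j^\star}\|_L\le\rho$, and it satisfies
$1-w_{ja}\le2\rho\|y_j\|_2$. Two accepted indices $a,a'$ have the same $j$ if
and only if $\|p_a-p_{a'}\|_L\le2\rho$.
\end{lemm}

\begin{proof}
Let $j\in J'$ maximize $|p_a^\top Lg_j|$, and call the maximum $\theta$. By
(\ref{eq:red}), $|p_a^\top Lp_i|\le\theta+1.1\eta$ for all $i$, while
$|p_a^\top Lp_{j^\star}|\ge\theta-1.1\eta$. So $j^\star\in\CC_a$, and
acceptance gives $\|p_a-p_{j^\star}\|_L\le\rho$.

For any $j\in J'$ and $i$, the $j$th entry of $G^+(p_{j^\star}-p_i)$ equals
$y_j^\top L^{1/2}(p_{j^\star}-p_i)$. By (\ref{eq:red}), (\ref{eq:coef}) and
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sep}
 \tfrac89(1-w_{ji})-\tfrac{\eta}{50}\le\|y_j\|_2\,\|p_{j^\star}-p_i\|_L .
\end{equation}
Take $i=l^\star$ with $l\ne j$. Since $\|y_j\|_2\le1.001\sqrt r$, distinct
anchors are more than $4\rho$ apart. This proves uniqueness and the last
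assertion.

Now take $i=a$ in (\ref{eq:sep}). In Case I, $\eta\le\rho/19$. In Case II,
either $a=j^\star$ or $\eta<(1-w_{ja})/9$. Each possibility gives
$1-w_{ja}\le2\rho\|y_j\|_2$.
\end{proof}

\subsection{Correctness, Robustness and Depth}

\begin{theo}\label{th:alg}
Suppose that Assumptions \ref{as:sep} and \ref{as:noise} hold. Algorithm
\ref{alg} stops after at most $1+\log r$ rounds. Its output can be ordered as
$\hat\imath_1,\ldots,\hat\imath_r$ so that
\[
 w_{j,\hat\imath_j}\ge1-\frac{16\bar n}{s},\qquad
 \|m_{\hat\imath_j}-f_j\|_2\le
 \bar n+\frac{16\bar n}{s}\max_l\|f_l-f_j\|_2 .
\]
In particular, it returns the columns of $F$ if $N=0$, and exactly the anchors
if $16\bar n<s(1-\mu)$. On rational inputs of length $\ell$, it runs in NC with
depth $O(\log^4\ell)$.
\end{theo}

\begin{proof}
The invariant (\ref{eq:inv}) holds initially. Suppose that it holds at the
start of a round. By Lemmas \ref{l:many} and \ref{l:sound}, Step 4 adds one
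index $i_j$ for each $j$ in a subset of $J'$ of size at least $r'/2$, and
nothing else. By (\ref{eq:xy}), the sum $\sum\beta_j^2$ increases by at most
$4\rho^2(1+4\tau)r'\le5\rho^2r'$. Since $r'$ is at least halved in each round,
the total never exceeds $10\rho^2r=10^{-3}$. So the invariant persists, and
$J=[r]$ after at most $1+\log r$ rounds.

In Step 5 we have $M(\IC)=\widetilde F$, up to the order of the columns. By
Lemma \ref{l:basis},
\[
 \|\widetilde F^+m_i-H^{-1}w_i\|_2\le6\bar n/s,
\]
and every entry of $H^{-1}-I$ is at most $1/9$ in absolute value. Hence
\[
 (H^{-1}w_{j^\star})_j-(H^{-1}w_i)_j
 =\sum_{l\ne j}w_{li}\big((H^{-1})_{jj}-(H^{-1})_{jl}\big)
 \ge\tfrac79(1-w_{ji}).
\]
A maximizer $i$ of row $j$ therefore has $\frac79(1-w_{ji})\le12\bar n/s$.
This proves the first bound. The second follows from (\ref{eq:model}), and
exact recovery follows from (\ref{eq:gap}).

Each round consists of $O(\log m)$ successive matrix inversions and products,
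and of comparisons made in parallel. Norms are compared through their squares.
The $p_i$ are computed afresh from the input in each round, and the weights
have $O(\log m)$ bits. So all numbers have polynomial length, and Fact
\ref{f:la} gives the depth bound.
\end{proof}

\section{Convex Sets Other Than Ellipsoids}\label{sec:bodies}

The symbols introduced in Section \ref{sec:alg} are not used from here on.

\subsection{Encoding a Circuit by a Linear System}

Consider a circuit with nodes $1,\ldots,n$, where $n=2^k\ge2$. The first
$n_0\ge1$ nodes are inputs. Every other node $j$ is the NAND of two nodes
$w,w'<j$, and node $n$ is the output. Dummy inputs bring any NAND circuit into
this form. For a given input, let $v\in\{0,1\}^n$ list the values of the nodes.

Let $t\ge2$ be an integer and $\Fq$ the field with $q$ elements, where $q$ is
a power of two. We regard $v$ as a vector in $\Fq^n$. Fix a nontrivial additive
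character $\chi:\Fq\to\{\pm1\}$. Recall that $\Ex_c\chi(cz)$ is 1 for $z=0$
and 0 otherwise.

A \emph{seed} $\omega$ consists of matrices $R_{l,0},R_{l,1}\in\Fq^{t\times t}$
for $l\in[k]$ and vectors $z_0,\ldots,z_k\in\Fq^t$. Identify $[n]$ with the
leaves of the complete binary tree of depth $k$. For a leaf $w$ and an integer
$0\le h\le kt$, label the tree by vectors in $\Fq^t$ from the top down. The
root has label $z_0$. A vertex at depth $l$ that is child $c\in\{0,1\}$ of its
parent receives $R_{l,c}$ times the label of the parent, with one exception:
at the depth-$l$ vertex on the path to $w$, coordinate $i$ is overwritten by
$z_{l,i}$ whenever $(l-1)t+i\le h$.

Let $\Gamma_{w,h}(\omega)\in\Fq^n$ list the first coordinates of the labels of
the leaves.

\begin{lemm}\label{l:hyb}
\begin{enumerate}
\item[(a)] $\Gamma_{w,0}$ does not depend on $w$.
\item[(b)] For a random seed, the law of $\Gamma_{w,kt}$ is invariant under
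adding a multiple of $e_w$.
\item[(c)] For $h\ge1$, the seed has disjoint parts $x,x'\in\Fq^t$ and
$z\in\Fq$, determined by $w$ and $h$, with the following property. When the
rest of the seed is fixed, there is an affine map $\Phi$ such that
$\Gamma_{w,h}=\Phi(x,x',z)$ and $\Gamma_{w,h-1}=\Phi(x,x',x\cdot x')$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) Nothing is overwritten. (b) Entry $w$ equals $z_{k,1}$, and no other entry
depends on $z_{k,1}$.

(c) Write $h=(l-1)t+i$ with $i\in[t]$, and let the path to $w$ take child $c$
at depth $l$. Let $x=z_{l-1}$, let $x'$ be row $i$ of $R_{l,c}$, and let
$z=z_{l,i}$. For both $h$ and $h-1$, the path vertex at depth $l-1$ has label
$x$, and the other labels at that depth are fixed. Consider the coordinates of
the labels at depth $l$. Coordinate $i$ of the path vertex is $z$ for $h$ and
$x\cdot x'$ for $h-1$. Every other coordinate is the same in both labelings,
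and is constant, linear in $x$, or linear in $x'$. The labels of the leaves are
a fixed linear function of the labels at depth $l$.
\end{proof}

A \emph{type} is a tuple $(j,w,h,w',h')$ with $j,w,w'\in[n]$ and
$0\le h,h'\le kt$. The number of types and the number of pairs of seeds are
\[
 \Theta=n^3(kt+1)^2,\qquad Z=q^{4kt^2+2(k+1)t}.
\]
Let $\pi_j$ set all entries after the $j$th to zero. To a type and a pair of
seeds we attach the vector
\begin{equation}\label{eq:xi}
 \xi=\pi_j\big(\Gamma_{w,h}(\omega)+\Gamma_{w',h'}(\omega')\big).
\end{equation}
Let $\Xi\subseteq\Fq^n$ be the set of all vectors $\xi+ce_w+c'e_{w'}$ with
$c,c'\in\Fq$ that arise in this way. For each type and pair of seeds, we define
the following linear forms in $y\in\R^\Xi$, called \emph{tests}.

\begin{itemize}
\item[(T1)] Suppose $h\ge1$. For each $\theta\in\Fq\setminus\{0\}$ and
$a,a'\in\Fq^t$, take
\[
 \Ex_{x,x'}\ \chi(\theta\,x\cdot x'+a\cdot x+a'\cdot x')\,y(\xi).
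\]
Here the parts $x,x'$ of $\omega$ from Lemma \ref{l:hyb}(c) are resampled, and
$\xi$ varies with them.
\item[(T2)] Suppose that $j$ is a gate with predecessors $w,w'$ and that
$h=h'=kt$. For each $a,a'\in\{0,1\}$, take
\[
 \Ex_{c,c'}\ \chi(ca+c'a')\Big[\chi\big(\xi_j\,\mathrm{NAND}(a,a')\big)\,
 y(\xi+ce_w+c'e_{w'})-y(\pi_{j-1}\xi+ce_w+c'e_{w'})\Big].
\]
\item[(T3)] For the type $(n,n,kt,n,kt)$, take $\Ex_c\ \chi(c)\,y(\xi+ce_n)$.
\end{itemize}

Let $A$ be the $d_0$-by-$m_0$ matrix whose columns are the coefficient vectors
of the tests, with repetitions kept. It depends on the circuit but not on its
input. We have $d_0,m_0\le\Theta Zq^{2t+1}$. Define $b\in\R^\Xi$ by
\[
 b^\top y=\Ex_{\omega,\omega'}\ \chi(\xi\cdot v)\,y(\xi),
 \qquad\xi\text{ of type }(n_0,1,0,1,0).
\]
This involves only the input bits of $v$. The entries of $A$ and $b$ are
multiples of $1/Z$, and $b$ and the columns of $A$ have 1-norm at most 2.

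Both $A$ and $b$ can be written down in space polynomial in $k$, $t$ and
$\log q$. Indeed, the field is found by exhaustive search, and an entry of
(\ref{eq:xi}) is computed along one path of the tree for each seed. Two
descriptions of elements of $\Xi$ are compared entry by entry.

\begin{prop}\label{p:enc}
Put $\Lambda=4nktq$. The vector $b$ is nonzero, and the following hold.
\begin{enumerate}
\item[(a)] If the circuit outputs 0, there is $y\in\{\pm1\}^\Xi$ with
$b^\top y=1$ and $\|A^\top y\|_\infty\le q^{-t}$.
\item[(b)] If the circuit outputs 1, there is $x\in\R^{m_0}$ with $Ax=b$ and
$\|x\|_p\le\Lambda Z^{-1/p^*}$ for all $p\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
The vector $y(\xi)=\chi(\xi\cdot v)$ satisfies $b^\top y=1$, so $b\neq0$.

(a) We evaluate the tests at this $y$. In (T1), $\xi\cdot v$ is affine in
$(x,x')$. So the test equals
$\pm\Ex\chi(\theta\,x\cdot x'+\tilde a\cdot x+\tilde a'\cdot x')$ for some
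$\tilde a,\tilde a'$. Averaging over $x'$ leaves only $x=\tilde a'/\theta$, and
the value is $\pm q^{-t}$. In (T2), averaging over $c,c'$ gives zero unless
$(a,a')=(v_w,v_{w'})$. In that case the bracket vanishes, because
$v_j=\mathrm{NAND}(a,a')$. Test (T3) vanishes because $v_n=0$.

(b) Now let $y$ be a variable, and put $\psi(\xi)=\chi(\xi\cdot v)y(\xi)$. For
each type, let $\Psi(j,w,h,w',h')=\Ex_{\omega,\omega'}\psi(\xi)$. This is a
linear form in $y$, and it is unchanged if $(w,h)$ and $(w',h')$ are swapped.
Call a linear form a \emph{step} if it is $1/Z$ times a signed sum of $Z$
different columns of $A$. We exhibit three kinds of steps. Each uses one test
for every pair of seeds.

First, let $h\ge1$. We use Lemma \ref{l:hyb}(c) and the identity
$q\,\mathbf 1[z=x\cdot x']=\sum_{\theta\in\Fq}\chi(\theta z+\theta\,x\cdot x')$
to get
\[
 \Psi(j,w,h-1,w',h')-\Psi(j,w,h,w',h')
 =\sum_{\theta\ne0}\Ex_{\omega,\omega'}\,\chi(\theta z)\,
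 \Ex_{x,x'}\,\chi(\theta\,x\cdot x')\,\psi(\xi),
\]
where $\xi$ has type $(j,w,h,w',h')$. Within the inner expectation,
$\xi\cdot v=a_0+a\cdot x+a'\cdot x'$ for some $a_0,a,a'$. So the inner
expectation is a test (T1) up to sign, and the difference is a sum of $q-1$
steps. By Lemma \ref{l:hyb}(a), $\Psi_j=\Psi(j,w,0,w',0)$ does not depend on
$w$ and $w'$. Raising $h$ and then $h'$, we see that
\begin{equation}\label{eq:open}
 \Psi_j-\Psi(j,w,kt,w',kt)\ \text{ is a sum of $2kt(q-1)$ steps.}
\end{equation}

Second, let $j$ be a gate with predecessors $w,w'$. Take (T2) with
$(a,a')=(v_w,v_{w'})$ and multiply it by the sign $\chi(\pi_{j-1}\xi\cdot v)$.
The result is
\[
 \Ex_{c,c'}\big[\psi(\xi+ce_w+c'e_{w'})-\psi(\pi_{j-1}\xi+ce_w+c'e_{w'})\big].
\]
Average this over the seeds. By Lemma \ref{l:hyb}(b) and $w,w'<j$, the shifts
can be dropped. Hence $\Psi(j,w,kt,w',kt)-\Psi(j-1,w,kt,w',kt)$ is a step.

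Third, since $v_n=1$, test (T3) multiplied by $\chi(\xi\cdot v)$ is
$\Ex_c\psi(\xi+ce_n)$. In the same way, $\Psi(n,n,kt,n,kt)$ is a step.

By (\ref{eq:open}), each of the at most $n$ terms on the right of
\[
 b^\top y=\Psi_{n_0}=\sum_{j>n_0}(\Psi_{j-1}-\Psi_j)+\Psi_n
\]
is a sum of at most $4kt(q-1)+1\le4ktq$ steps. The coefficient vector of a step
has $p$-norm $Z^{-1/p^*}$, and (b) follows.
\end{proof}

We now choose the parameters. Given constants $p\in[1,2)$ and $\gamma\in(0,1)$,
put
\begin{equation}\label{eq:par}
 t=\Big\lceil\frac{4p}{2-p}\Big\rceil,\qquad
 \beta=\lceil1/\gamma\rceil,\qquad q=2^{k^\beta}.
\end{equation}
For large $n$ we have $4nkt\Theta\le q$ and $\log(d_0m_0)=O(k^{\beta+1})$. The
construction then takes space polylogarithmic in $n$. Since
$(\beta+1)(1-\gamma)<\beta$, any quantity $D\ge1$ satisfies
\begin{equation}\label{eq:small}
 \log D=O(k^{\beta+1})\quad\Longrightarrow\quad
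 2^{(\log D)^{1-\gamma}}=q^{o(1)}.
\end{equation}

\begin{coro}\label{c:gap}
Choose the parameters by (\ref{eq:par}), and let $n$ be large. Then
$\inf\{\|x\|_p:Ax=b\}$ is at most $\Lambda Z^{-1/p^*}$ if the circuit outputs
1, and at least $q\Lambda Z^{-1/p^*}$ if it outputs 0.
\end{coro}

\begin{proof}
The first bound is Proposition \ref{p:enc}(b). For the second, note that
$t(1-2/p^*)\ge4$. Applying H\"older's inequality to $1=(A^\top y)^\top x$ gives
\[
 \|x\|_p\ge q^t\big(\Theta Zq^{2t+1}\big)^{-1/p^*}
 \ge\frac{q^3}{\Theta}Z^{-1/p^*}\ge q\Lambda Z^{-1/p^*}.\qedhere
\]
\end{proof}

\subsection{Arbitrary Symmetric Convex Bodies}

The next lemma combines Facts \ref{f:kwa} and \ref{f:pis}. The use of
Carath\'eodory's theorem in its proof is a standard device from \cite{FLM}.

\begin{lemm}\label{l:ban}
For each $\alpha\in(0,1/2]$ there is $p\in(1,2)$ such that the following holds
for all large $m$. Let $X$ be an $m$-dimensional normed space whose unit ball
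satisfies $\Delta(\BC)\ge m^\alpha$, and let $m_0\le m^{\alpha/2}$. Then there
are $Y\in\{X,X^*\}$ and a linear map $E:\R^{m_0}\to Y$ with
$\|x\|_p\le\|Ex\|_Y\le2\|x\|_p$.
\end{lemm}

\begin{proof}
By Fact \ref{f:kwa}, some $Y\in\{X,X^*\}$ has $T(Y)\ge m^{\alpha/2}$. Choose
$x_i\in Y$ with $\sum\|x_i\|^2=1$ and $\Ex\|\sum g_ix_i\|^2\ge m^\alpha/2$. The
law of $\sum g_ix_i$ depends only on $\sum x_ix_i^\top$. Apply
Carath\'eodory's theorem for cones to the pairs $(x_ix_i^\top,\|x_i\|^2)$.
After rescaling the vectors, we may assume that there are at most
$m(m+1)/2+1\le m^2$ of them.

Define $p$ by $2/p-1=\alpha/4$. H\"older's inequality gives
$(\sum\|x_i\|^p)^{1/p}\le m^{\alpha/4}$. Write $\zeta_i=\varrho_ig_i$, and
apply Jensen's inequality with the $g_i$ fixed. We obtain
\[
 \Ex\Big\|\sum\zeta_ix_i\Big\|\ge(\Ex\varrho_1)\,\Ex\Big\|\sum g_ix_i\Big\|
 \ge c_p\,m^{\alpha/2}
\]
for some $c_p>0$. Thus $ST_p(Y)\ge c_pm^{\alpha/4}$. Since $p^*>2$, Fact
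\ref{f:pis} applies to $m_0$ when $m$ is large.
\end{proof}

We say that Problem \ref{prob:gauge} is solved \emph{within a factor} $\phi$
if the output lies between the minimum and $\phi$ times the minimum. To control
bit lengths we assume
\begin{equation}\label{eq:norm}
 2^{-m}\|x\|_2\le\|x\|_{\BC_m}\le2^m\|x\|_2 .
\end{equation}
Every symmetric convex body satisfies this after a linear change of
coordinates. The bodies need not have any finite description, so the circuits
in the next theorem are allowed to be nonuniform.

\begin{theo}\label{th:bodies}
Let $\BC_m\subset\R^m$ be symmetric convex bodies satisfying (\ref{eq:norm}).
\begin{enumerate}
\item[(a)] Problem \ref{prob:gauge} is solved within a factor
$2\Delta(\BC_m)$ by circuits of polynomial size and polylogarithmic depth.
\item[(b)] Let $\alpha>0$ and $\gamma\in(0,1)$, and suppose that
$\Delta(\BC_m)\ge m^\alpha$ for all large $m$. If circuits of polylogarithmic
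depth solve Problem \ref{prob:gauge} within a factor $2^{(\log m)^{1-\gamma}}$,
then every language in {\rm P} has circuits of polylogarithmic depth.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Round the matrix of a best ellipsoid for $\BC_m$ to $O(m)$ bits per entry,
and build it into the circuit. By (\ref{eq:norm}), this changes the norm of the
ellipsoid by an arbitrarily small relative error. The problem for the rounded
ellipsoid is a least squares problem, which Fact \ref{f:la} solves.

(b) Let $X=(\R^m,\|\cdot\|_{\BC_m})$, where $m$ is chosen below. By John's
theorem, $\alpha\le1/2$. Take $p$ from Lemma \ref{l:ban}. A language in P has
NAND circuits of polynomial size. For one of them and a given input, construct
$(A,b)$ with the parameters (\ref{eq:par}). If $Ax=b$ has no solution, the
circuit outputs 0, and Fact \ref{f:la} detects this. Assume that it has one.

Put $m=\lceil m_0^{2/\alpha}\rceil$, and take $Y$ and $E$ from Lemma
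\ref{l:ban}. The dual norm also satisfies (\ref{eq:norm}). So we can rescale
$E$ and round it to $O(m)$ bits per entry while keeping
$\|x\|_p\le\|Ex\|_Y\le3\|x\|_p$. This matrix and the choice of $Y$ depend only
on the input length, and we build them in. Let
\[
 \AC=\{Ex:Ax=b\},\qquad \nu=\min_{z\in\AC}\|z\|_Y .
\]
Then $\nu>0$ because $b\ne0$. By Corollary \ref{c:gap},
$\nu\le3\Lambda Z^{-1/p^*}$ if the circuit outputs 1, and
$\nu\ge q\Lambda Z^{-1/p^*}$ if it outputs 0.

If $Y=X$, then computing $\nu$ is an instance of Problem \ref{prob:gauge}. If
$Y=X^*$, consider the affine space
\[
 \AC'=\{z':\ z^\top z'=1\text{ for all }z\in\AC\}.
\]
Every $z'\in\AC'$ has $\|z'\|_X\ge1/\nu$. Separating $\AC$ from the open ball
of radius $\nu$ in $X^*$ gives a point of $\AC'$ with equality. So computing
$1/\nu$ is an instance of Problem \ref{prob:gauge}.

In either case, Fact \ref{f:la} provides equations for the affine space. By
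(\ref{eq:small}), the assumed circuits determine $\nu$ within a factor
$q^{o(1)}$, and comparison with a built-in threshold reveals the output. Every
intermediate object has length $2^{O(k^{\beta+1})}$. The total depth is
therefore polynomial in $k=\log n$.
\end{proof}

\begin{remark}
Choosing the convex set after inspecting the data does not help either, if it
is to fit the data closely. Take $p=1$, and regard the columns of $A$ as data
points. They do not depend on the input of the circuit. Let $\mathcal K$ be any
set with
\[
 \conv(\pm A)\subseteq\mathcal K\subseteq2^{(\log m_0)^{1-\gamma}}\conv(\pm A).
\]
By Corollary \ref{c:gap}, for large $n$ we have $b/\Lambda\in\mathcal K$
exactly when the circuit outputs 1. In contrast, the MVEE fits within a factor
$\sqrt{d_0}$, and membership in it is tested by evaluating a quadratic form.
\end{remark}

\section{The Limit of Robustness for Parallel Algorithms}\label{sec:limit}

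Suppose that $\mu\le1/2$ and $\bar n\le\epsilon<\sigma/8$. Then Problem
\ref{prob:nmf} is easy sequentially, whatever $\|N\|_2$ is. The test is the
convex hull test underlying \cite{AGKM}. A data point that is not an anchor is
within $2\epsilon$ of the convex hull of the others. For the anchor $j^\star$,
row $j$ of $F^+$ has norm at most $1/\sigma$, and together with (\ref{eq:gap})
it shows that this distance is at least $\sigma/2-2\epsilon>2\epsilon$. So $m$
convex quadratic programs find the anchors. We now show that parallel
algorithms cannot dispense with a bound on the spectral norm.

\begin{theo}\label{th:limit}
Fix $\gamma\in(0,1)$. Consider inputs $(M,r,s,\epsilon)$, where $M\ge0$ has a
representation (\ref{eq:model}) satisfying Assumption \ref{as:sep} and
\[
 s\le\sigma,\qquad\mu\le\tfrac12,\qquad
 \bar n\le\epsilon\le2^{-(\log r)^{1-\gamma}}s,\qquad
 \|N\|_2\le r^\gamma s .
\]
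Suppose that a uniform algorithm of polylogarithmic depth always selects $r$
data points such that every $f_j$ is within $\frac14\max_l\|f_l\|_2$ of one of
them. Then $\mathrm{PSPACE}=\mathrm{EXP}$.
\end{theo}

For large $r$, these inputs satisfy Assumption \ref{as:noise}(b). If
$r^\gamma s$ is replaced by $s/4$, Theorem \ref{th:alg} therefore finds their
anchors exactly in NC.

\begin{proof}
We use the algorithm to evaluate a given circuit, whose unknown output we call
$\theta_*$. Add an input bit $\theta$, and output the exclusive or of $\theta$
and the old output. Apply Proposition \ref{p:enc} to the new circuit, with the
parameters (\ref{eq:par}) for $p=1$, so that $t=4$. We obtain one matrix $A$
and two vectors $b_0,b_1$. Part (a) applies to $b_{\theta_*}$, with some
$y\in\{\pm1\}^{d_0}$, and part (b) applies to $b_{1-\theta_*}$. By appending
zero rows, we may assume that $d_0$ is a square.

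Let $u_1,\ldots,u_{2m_0}$ be the columns of $\pm\sqrt{d_0}\Lambda A$. Put
$\hat b_\theta=\sqrt{d_0}\,b_\theta$, $\hat y=y/\sqrt{d_0}$ and
$\delta=q^{-2}$. Since $\Lambda\le q^2$, we have
\[
 \|\hat y\|_2=1,\qquad|\hat y^\top u_i|\le\delta,\qquad
 \hat y^\top\hat b_{\theta_*}=1,\qquad
 \hat b_{1-\theta_*}=\sum_i\lambda_iu_i
\]
for some convex weights $\lambda_i$. All the $u_i$ and $\hat b_\theta$ have
norm at most $B=2\sqrt{d_0}\Lambda$. Put
\[
 c=(B,\ldots,B)^\top\in\R^{d_0},\qquad D=2B\sqrt{d_0},\qquad R=(D/\delta)^2 .
\]
If $\|u\|_2\le B$, then $u+c\ge0$ and $\|u+c\|_2\le D$.

\emph{The data.} For $\theta\in\{0,1\}$, $i\in[2m_0]$ and $l\in[R]$, take the
points
\[
 x_{\theta il}=(u_i+c;\ De_\theta;\ De_{\theta il}),\qquad
 z_\theta=(\hat b_\theta+c;\ De_\theta;\ 0).
\]
The second block has two coordinates, and the third has one for each triple.
Put $r_0=4m_0R+1$ and $r=r_0^{\lceil1/\gamma\rceil}$. Add $r-r_0$ padding
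points, each equal to $D$ times a unit vector in a new coordinate. This gives a
nonnegative matrix $M$ with $r+1$ columns. Set $s=1/2$ and $\epsilon=2\delta$.
The construction does not use $y$ or $\theta_*$. It takes polylogarithmic
space, and $\log r=O(k^{\beta+1})$.

\emph{The factorization.} Let $f_{\theta il}$ be $x_{\theta il}$ with $u_i$
replaced by $u_i-(\hat y^\top u_i)\hat y$. The $r$ columns of $F$ are the
$f_{\theta il}$, the point $z_{\theta_*}$ and the padding points. They are
nonnegative, and the noise on their anchors has norm at most $\delta$.

The one remaining data point is $z_{1-\theta_*}$. Give it weight $\lambda_i/R$
on each $f_{1-\theta_*,i,l}$. Then $\mu\le R^{-1/2}=\delta/D\le1/2$. Its noise
is $(\hat y^\top\hat b_{1-\theta_*})\hat y$ in the first block, zero in the
second, and of norm $D\mu\le\delta$ in the third. Thus $\bar n\le\epsilon$.
For large circuits, (\ref{eq:small}) gives
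$\epsilon\le2^{-(\log r)^{1-\gamma}}s$. The padding points have no noise, so
$\|N\|_2\le\epsilon\sqrt{r_0+1}\le r^\gamma s$.

\emph{The singular value.} Write a coefficient vector as $a=(a_0;a')$, where
$a_0$ multiplies $z_{\theta_*}$. Every other basis vector has the entry $D$ in
a coordinate of its own, so $\|Fa\|_2\ge D\|a'\|_2$. The vector
\[
 g=\Big(\hat y;\ -\frac{c^\top\hat y}{D}(e_0+e_1);\ 0\Big)
\]
satisfies $\|g\|_2^2\le3/2$ and $g^\top Fa=a_0$. Hence
$\|a\|_2^2\le(3/2+D^{-2})\|Fa\|_2^2$, and $\sigma\ge s$.

\emph{The output.} Every basis vector has norm at most $\sqrt3D$, and is at
distance at least $D$ from every data point other than its anchor. The
algorithm must therefore return exactly the anchors. The omitted point is
$z_{1-\theta_*}$, which reveals $\theta_*$. Fact \ref{f:space} completes the
proof.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

We showed that NMF under noisy separability is in NC at the noise level of
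ellipsoidal rounding, and that no SVD is needed. Under standard complexity
assumptions, we also showed that the bound on the spectral norm of the noise
cannot be relaxed by a power of the rank, and that only bodies close to
ellipsoids have gauges that can be approximated in parallel. The results are
theoretical. The constants in Algorithm \ref{alg} were chosen for the proof,
and we have not tested it on data.

Two questions remain open. If only $\bar n$ is bounded, our results place the
parallel threshold for $\bar n/\sigma$ between $\Omega(r^{-1/2})$ and
$2^{-(\log r)^{1-\gamma}}$, and they do not determine its exponent. Also,
Theorem \ref{th:bodies} does not say which bodies with unbounded but
subpolynomial $\Delta(\BC_m)$ admit a parallel approximation within a constant
factor.

\end{document}
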